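# Minimax Rates for Trimmed $k$-means Clustering of Strongly Mixing Volumetric Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Volumetric imaging produces a feature vector at every voxel, and nearby vectors are dependent. Trimmed $k$-means is known to be consistent for dependent sequences of such vectors. The exact worst-case order of its excess risk is determined here, for sequences and for random fields, under every rate of strong mixing, summable or not. The upper bound needs no moments, density, stationarity, or uniqueness of the optimal centers. A matching lower bound is proved for all estimators. Rates and a central limit theorem for the cluster centers are also obtained.

# 1 Introduction

Light-sheet calcium imaging records a time series at each of a million or more voxels of a living brain. In [1], Nguyen et al. compress each series into a vector of spline coefficients and group the vectors by $\alpha$-trimmed $k$-means. To justify this under dependence, they prove convergence in probability for stationary ergodic or strongly mixing sequences [1, Prop. 3]. Their result assumes a continuous distribution, a finite covariance matrix, and a well-separated optimum. It gives no rate, and volumes that grow in all directions are discussed only in remarks.

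More is known for independent data. In [2], consistency was proved without moment assumptions, and a central limit theorem followed in [3]. In [4], an excess risk of order $n^{-1/2}$ was obtained under two moments and a nondegeneracy condition; see also [5]. For untrimmed $k$-means, minimax lower bounds go back to [6], and the sharp dependence on $k$ and the dimension is given in [7].

Under dependence, the closest work concerns empirical processes. The strong mixing results of [8] and [9] require a polynomial mixing exponent that grows with the number of parameters. In [10], long-range dependent sequences are treated under the stronger $\beta$-mixing condition, which permits coupling with independent blocks. The recent preprint [11] studies weak convergence for stationary strongly mixing sequences in the short-range regime. We claim no priority for root-$n$ uniform deviation bounds in that regime.

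In this article, we find the minimax rate of trimmed $k$-means for every sequence of strong mixing coefficients, on lattices of every dimension. The rate solves a single equation, does not involve the number of parameters, and carries no logarithmic loss. To our knowledge, no rate was previously available for this estimator under strong mixing. The main tool is a maximal inequality that requires neither coupling nor any decay of the coefficients.

The model is described in Section 2 and the results are stated in Section 3. Examples appear in Section 4 and conclusions in Section 5. All proofs are in the Appendix.

# 2 Statistical Model

Let $U_i\in\mathbb R^d$ ($i\in\mathbb Z^\nu$) be random vectors with a common distribution $P$. We observe them on $\Lambda=\{1,\dots,N\}^\nu$, and write $n=N^\nu$ and $P_n=n^{-1}\sum_{i\in\Lambda}\delta_{U_i}$. Sequences correspond to $\nu=1$ and volumes to $\nu=3$. Fix $k\ge1$ and $\alpha\in(0,1)$, and put $h=1-\alpha$ and $\kappa=\min\{\alpha,h\}$.

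## 2.1 Parameter Estimation

For $\gamma=(\mu_1,\dots,\mu_k)\in\mathbb R^{kd}$, let $\rho_\gamma(u)=\min_j|u-\mu_j|^2$. The trimmed risk under a distribution $Q$ is

$$W_Q(\gamma)=\min\Big\{\int\tau\rho_\gamma\,dQ:\ 0\le\tau\le1,\ \int\tau\,dQ=h\Big\}.\tag{1}$$

It is always finite. Write $W_Q^*=\inf_\gamma W_Q(\gamma)$, and call $\mathcal E_Q(\gamma)=W_Q(\gamma)-W_Q^*$ the excess risk. The trimmed $k$-means estimator $\tilde\gamma_n$ is any measurable minimizer of $W_{P_n}$.

For $\theta=(\gamma,t)$, let $g_\theta=(t-\rho_\gamma)_+$ and $G_Q(\theta)=Qg_\theta-ht$, where $Qf=\int f\,dQ$. As in [12],

$$W_Q(\gamma)=-\min_{t\in\mathbb R}G_Q(\gamma,t),\tag{2}$$

and the minimizers are the $h$-quantiles of $\rho_\gamma$ under $Q$. Indeed, $\int\tau\rho_\gamma\,dQ=ht-\int\tau(t-\rho_\gamma)\,dQ\ge-G_Q(\gamma,t)$, with equality when $\tau=1$ on $\{\rho_\gamma<t\}$ and $\tau=0$ on $\{\rho_\gamma>t\}$.

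*Remark* 1. When $\rho_\gamma$ has a continuous distribution, the population criterion of [1] is a decreasing affine function of $W_P$. The sample criterion printed in [1] trims at a quantile of the unknown $P$, whereas the algorithm used there trims at the sample quantile. We study the latter version, which is the estimator of [2].

## 2.2 Spatial Dependence

For $\sigma$-fields $\mathcal A$ and $\mathcal B$, let $\operatorname{dep}(\mathcal A,\mathcal B)$ be the supremum of $|\mathbb P(F\cap F')-\mathbb P(F)\mathbb P(F')|$ over $F\in\mathcal A$ and $F'\in\mathcal B$. A *profile* is a nonincreasing sequence $1=a(0)\ge a(1)\ge\dots\ge0$. Distances between sites are measured in the maximum norm.

For a cube $I$ of sites, let $I^{(m)}$ consist of the sites at distance at least $m$ from $I$ whose first coordinate is at most $\max_{i\in I}i_1$. We call the field *$a$-mixing* if, for every $m\ge1$ and every cube $I$ of side at most $m$,

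$$\operatorname{dep}\big(\sigma(U_i:i\in I),\ \sigma(U_i:i\in I^{(m)})\big)\le a(m).\tag{3}$$

*Remark* 2. For $\nu=1$, condition (3) holds whenever the usual strong mixing coefficients are at most $a(m)$. For $\nu\ge2$, it constrains only cubes whose side is at most the gap, so it is weaker than strong mixing between arbitrary sets.

For $s>0$, define

$$A(s)=\int_0^s a(\lfloor v^{1/\nu}\rfloor)\,dv,\qquad\psi(s)=A(s)/s^2.$$

Since $A(s)$ is nondecreasing and $A(s)/s$ is nonincreasing, we have, for $u>0$ and $m\ge1$,

$$\psi(us)\le\max\{u^{-1},u^{-2}\}\psi(s),\qquad\psi(s)\ge\min\{s^{-1},s^{-2}\},\qquad a(m)\le m^\nu\psi(m^\nu).\tag{4}$$

The function $\psi$ is continuous and strictly decreasing, and $n\psi(n)\le1\le n\psi(\sqrt n)$. Hence the equation

$$A(n\epsilon_n)=n\epsilon_n^2\tag{5}$$

has a unique positive solution, and $n^{-1/2}\le\epsilon_n\le1$. Moreover, $\epsilon_n\to0$ if and only if $a(m)\to0$.

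# 3 Rates of Convergence

## 3.1 Excess Risk

Let $R>0$ be the radius of any closed ball of $P$-probability at least $1-\kappa/2$. Every distribution has such a ball.

**Proposition 1.** *There is a constant $C=C(k,d,\alpha,\nu)$ such that, for every profile $a$, every $a$-mixing field, every $N$, and every $\epsilon\in(0,1]$,*

$$\mathbb P\big[\mathcal E_P(\tilde\gamma_n)>R^2\epsilon\big]\le C\,\frac{A(n\epsilon)}{n\epsilon^2}.\tag{6}$$

*In particular, $\mathbb P[\mathcal E_P(\tilde\gamma_n)>uR^2\epsilon_n]\le C/u$ for $1\le u\le1/\epsilon_n$.*

*If the field is instead stationary and ergodic, then $\mathcal E_P(\tilde\gamma_n)\to0$ almost surely. If the minimizer $\gamma_0$ of $W_P$ is unique up to relabeling, then $\mathcal E_P(\tilde\gamma_n)\to0$, in probability or almost surely, implies $\tilde\gamma_n\to\gamma_0$ in the same sense after relabeling.*

The second paragraph is the qualitative statement of [1] without its moment and continuity assumptions, and its proof is routine. The substance is (6), whose rate no estimator can improve.

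**Proposition 2.** *There is a constant $c_0=c_0(k,\alpha,\nu)>0$ with the following property. For every $d$, every profile $a$, every $N$, and every estimator $\hat\gamma$ based on $(U_i)_{i\in\Lambda}$, there is a stationary $a$-mixing field with values in the unit ball for which*

$$\mathbb P\big[\mathcal E_P(\hat\gamma)\ge c_0\epsilon_n\big]\ge1/4.$$

*The field satisfies (3) even with $I^{(m)}$ replaced by all sites at distance at least $m$ from $I$. For $\nu=1$, its usual strong mixing coefficients are at most $a(m)$.*

*Remark* 3. Since $n\epsilon_n^2=A(n\epsilon_n)$, the minimax rate is $n^{-1/2}$ if and only if $A(\infty)<\infty$, that is, $\sum_m m^{\nu-1}a(m)<\infty$. The estimator attains the optimal rate without knowing $a$.

## 3.2 Cluster Centers

Let $\tilde t_n$ be the lower empirical $h$-quantile of $\rho_{\tilde\gamma_n}$, and put $\tilde\theta_n=(\tilde\gamma_n,\tilde t_n)$.

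**Proposition 3.** *Let the field be $a$-mixing with $a(m)\to0$. Suppose that the minimizer $\gamma_0$ of $W_P$ is unique up to relabeling, and that $\rho_{\gamma_0}$ has a unique $h$-quantile $t_0$ under $P$. Suppose also that $G_P$ has a second-order Taylor expansion at $\theta_0=(\gamma_0,t_0)$ with nonsingular Hessian $H$. Then, after relabeling,*

$$|\tilde\theta_n-\theta_0|=O_{\mathbb P}(\epsilon_n),\qquad\mathcal E_P(\tilde\gamma_n)=O_{\mathbb P}(\epsilon_n^2).$$

*If in addition the field is stationary, $P$ has a density, and $A(\infty)<\infty$, then $\sqrt n(\tilde\theta_n-\theta_0)$ converges in distribution to $\mathcal N(0,H^{-1}\Sigma H^{-1})$. Here $\dot g=\nabla_\theta g_\theta|_{\theta=\theta_0}$ and $\Sigma=\sum_{i\in\mathbb Z^\nu}\operatorname{cov}(\dot g(U_0),\dot g(U_i))$.*

# 4 Example Application

Table 1 solves (5) for several profiles. By Propositions 1 and 2, each entry is the minimax rate.

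Table 1: Minimax order of the excess risk on $\mathbb Z^\nu$.

| Dependence | Order of $\epsilon_n$ |
|---|---|
| $M$-dependent | $\min\{1,((M+1)^\nu/n)^{1/2}\}$ |
| $\sum_m m^{\nu-1}a(m)<\infty$ | $n^{-1/2}$ |
| $a(m)\asymp m^{-\nu}$ | $(\log n/n)^{1/2}$ |
| $a(m)\asymp m^{-s}$, $0<s<\nu$ | $n^{-s/(\nu+s)}$ |
| $a(m)\asymp1/\log m$ | $1/\log n$ |

For $\nu=1$, the exponent $s/(1+s)$ also appears in the $\beta$-mixing deviation bounds of [10]. The zebrafish analysis in [1] has $\nu=3$, $k=10$, and $d=100$. Although there are $1000$ center coordinates, any mixing exponent $s>3$ gives the root-$n$ rate.

*Remark* 4. Bound (6) also holds for samples on any subset of $\Lambda$ that contains a fraction at least $\varrho$ of the sites, such as a brain mask. One then takes $n$ to be the sample size and replaces $C$ by $C/\varrho$. To see this, set the unobserved summands to zero in Proposition 4 below.

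# 5 Conclusions

Under strong mixing, the worst-case cost of dependence for trimmed $k$-means is given by equation (5), and no other estimator has a smaller order of error. Three limitations remain. The constant $C$ grows rapidly with $kd$, so the results are sharp in the sample size and the dependence, but not in $k$ and $d$. We do not prove a lower bound under the regularity conditions of Proposition 3. Finally, as in [1], the theory concerns global optimizers, which an iterative algorithm may fail to find.

# Appendix

Unless stated otherwise, $C$ denotes a constant that may change between occurrences and never depends on $a$, $N$, or the distribution of the data. The definition of $a$-mixing applies equally to fields that are not identically distributed. We use the classical inequality $|\operatorname{cov}(Y,Z)|\le4\|Y\|_\infty\|Z\|_\infty\operatorname{dep}(\sigma(Y),\sigma(Z))$; see [13].

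## Auxiliary Inequalities

The first lemma follows the telescoping method of [13] and [14]. We write $S_I=\sum_{i\in I}X_i$.

**Lemma 1.** *Let $(X_i)$ be a centered $a$-mixing field with values in $[-1,1]$. For every cube $I$ and every $\lambda\ge1$,*

$$\mathbb E\min\{S_I^2,\lambda|S_I|\}\le C_\nu|I|A(\lambda).$$

*Proof.* Let $\phi(x)=x^2$ for $|x|\le\lambda$ and $\phi(x)=2\lambda|x|-\lambda^2$ otherwise. Then $\phi(x)\ge\min\{x^2,\lambda|x|\}$, and $\phi'$ is $2$-Lipschitz and bounded by $2\lambda$.

Let $S_i^m$ be the sum over the sites of $I$ that precede $i$ lexicographically and lie at distance at least $m$ from $i$. Adding the sites one at a time gives $\phi(S_I)\le\sum_{i\in I}[\phi'(S_i^1)X_i+X_i^2]$. With $q=\lfloor\lambda^{1/\nu}\rfloor$, write

$$\phi'(S_i^1)=\phi'(S_i^q)+\sum_{m=1}^{q-1}\big[\phi'(S_i^m)-\phi'(S_i^{m+1})\big].$$

The $m$th bracket depends only on sites in $\{i\}^{(m)}$ and is bounded by $C_\nu((m+1)^\nu-m^\nu)$. The covariance inequality gives $|\mathbb E\phi'(S_i^1)X_i|\le8\lambda a(q)+C_\nu A(q^\nu)$. Each of $\lambda a(q)$, $A(q^\nu)$, and $1$ is at most $A(\lambda)$. $\square$

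Let $J$ be a set with positive weights $w_j$ that satisfy $\sum_jw_j\le1$, and put $\|x\|_r=(\sum_jw_j|x_j|^r)^{1/r}$. The next lemma combines a Hilbert space covariance inequality of the kind given in [15] with interpolation, in the spirit of [16].

**Lemma 2.** *Let $J$ be finite and $p\ge2$ be even. Let $V_1,\dots,V_B$ be random vectors in $\mathbb R^J$ with $\|V_b\|_p\le1$ and $\operatorname{dep}(\sigma(V_1,\dots,V_{b-1}),\sigma(V_b))\le\delta$ for all $b$. If $V_1',\dots,V_B'$ are independent with the same marginal distributions, then*

$$\Big|\mathbb E\Big\|\sum_bV_b\Big\|_p^p-\mathbb E\Big\|\sum_bV_b'\Big\|_p^p\Big|\le2pB^p(4\delta)^{2/p}.$$

*Proof.* We may assume $\delta\le1/4$. Let $Y,Z\in\mathbb R^J$ be random vectors with $\operatorname{dep}(\sigma(Y),\sigma(Z))\le\delta$.

Suppose first that $\|Y\|_2\le1$ and $\|Z\|_2\le1$. Then $|\sum_jw_j\operatorname{cov}(Y_j,Z_j)|\le8\delta$. For finitely valued vectors, this is Grothendieck's inequality, whose real constant is below $2$, applied to the matrix $\mathbb P(Y=y,Z=z)-\mathbb P(Y=y)\mathbb P(Z=z)$. The general case follows by approximation. The bound extends to complex vectors by multiplying by a phase and taking real parts.

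Suppose next that $\|Y\|_{1/\vartheta}\le1$ and $\|Z\|_{1/(1-\vartheta)}\le1$, where $1/p\le\vartheta\le1-1/p$. On the strip $0\le\operatorname{Re}z\le1$, consider

$$F(z)=\sum_jw_j\operatorname{cov}\Big(\operatorname{sgn}(Y_j)|Y_j|^{z/\vartheta},\ \operatorname{sgn}(Z_j)|Z_j|^{(1-z)/(1-\vartheta)}\Big),$$

where the covariance is bilinear and $\operatorname{sgn}0=0$. This function is continuous on the strip and analytic inside it. Hölder's inequality gives $|F|\le2$, and the first case gives $|F|\le8\delta$ on $\operatorname{Re}z=1/2$. The three-lines theorem, applied to the half of the strip that contains $\vartheta$, yields

$$\Big|\sum_jw_j\operatorname{cov}(Y_j,Z_j)\Big|=|F(\vartheta)|\le2(4\delta)^{2/p}.\tag{7}$$

Now expand $\mathbb E\|\sum_bV_b\|_p^p$ into $B^p$ terms of the form $\sum_jw_j\mathbb E\prod_{l=1}^sV_{b_l,j}^{e_l}$, where $b_1<\dots<b_s$, $e_l\ge1$, and $\sum_le_l=p$. Factorize each expectation one index at a time, starting from the last. The error at index $r\ge2$ has the form (7), with coordinatewise products

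$$Y=\prod_{l<r}V_{b_l}^{e_l},\qquad Z=V_{b_r}^{e_r}\prod_{l>r}\mathbb EV_{b_l}^{e_l},\qquad\vartheta=\frac1p\sum_{l<r}e_l.$$

The required norm bounds follow from the inequalities of Hölder and Minkowski. Each term needs fewer than $p$ factorizations. $\square$

## A Maximal Inequality

**Proposition 4.** *Let $p\ge6$ be even and $J$ be countable. Let $(X_i)$ be a centered $a$-mixing field with values in $[-1,1]^J$. There is a constant $C$, depending only on $p$ and $\nu$, such that*

$$\mathbb P[\|S_\Lambda\|_p>\lambda]\le Cn\psi(\lambda)\qquad\text{for all }\lambda>0.$$

*Proof.* By monotone convergence we may take $J$ finite. Write $\|\cdot\|=\|\cdot\|_p$, and set $X_i=0$ outside $\Lambda$. An *$l$-block* is a cube $2^lz+\{1,\dots,2^l\}^\nu$ with $z\in\mathbb Z^\nu$ and $l\ge0$. Let $K$ be the smallest constant such that

$$\mathbb P[\|S_I\|>\lambda]\le K|I|\psi(\lambda)\tag{8}$$

for all blocks $I$ and all $\lambda>0$. It is finite because $\|S_I\|\le n$. Since $\Lambda$ lies in a block with at most $2^\nu n$ sites, it suffices to bound $K$ in terms of $p$ and $\nu$. We show that if $K$ is large, then (8) also holds with $K/2$.

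Fix an $L$-block $I$ and $\lambda>0$, and put $x=|I|\psi(\lambda)$. We may assume $\lambda<|I|$, since otherwise the probability is zero.

*Step 1: there is a constant $C_0=C_0(\nu)\ge1$ such that*

$$\mathbb P[\|S_I\|>\lambda]\le C_0(K^2x^2+x).\tag{9}$$

This is a multiscale form of Hoffmann-Jørgensen's argument [17]. If $\lambda<2^{\nu+1}$, then $x$ is bounded below by (4), and (9) is trivial. Otherwise, let $l_0\ge0$ be the largest integer with $2^{\nu(l_0+1)}\le\lambda/2$. Then $l_0\le L-2$.

An *$l$-window* is a cube inside $I$ formed by $2^\nu$ of the $l$-blocks. Thus $I$ is an $(L-1)$-window, and every $(l+1)$-window consists of $4^\nu$ of the $l$-blocks. For $l_0\le l\le L-2$, call an $l$-block *heavy* if the norm of its sum exceeds

$$\lambda_l=\frac{\lambda}{24\cdot4^\nu}\,2^{-(L-l)/8}.$$

Two $l$-blocks *touch* if their indices $z$ differ by at most one in each coordinate. Let $E$ be the event that, for some such $l$, some $(l+1)$-window contains two heavy $l$-blocks that do not touch.

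Outside $E$, all heavy $l$-blocks of an $(l+1)$-window lie in a single $l$-window inside it. The remainder consists of fewer than $4^\nu$ blocks that are not heavy. Descending from $I$ to an $l_0$-window gives

$$\|S_I\|\le4^\nu\sum_{l=l_0}^{L-2}\lambda_l+2^{\nu(l_0+1)}\le\lambda,$$

because $\sum_{r\ge1}2^{-r/8}<12$. It remains to bound $\mathbb P(E)$.

By (8) and (4), an $l$-block is heavy with probability at most $CKx\,2^{-(\nu-1/4)(L-l)}$. Two $l$-blocks that do not touch are at distance more than $2^l$, so (3) applies to them in one of the two orders. At most $C2^{\nu(L-l)}$ pairs must be considered at level $l$. Therefore

$$\mathbb P(E)\le C\sum_{l=l_0}^{L-2}\Big[K^2x^2\,2^{-(\nu-1/2)(L-l)}+2^{\nu(L-l)}a(2^l)\Big]\le C\big[K^2x^2+|I|\psi(2^{\nu l_0})\big].$$

Since $2^{\nu l_0}>2^{-2\nu-1}\lambda$, the last term is at most $Cx$. This proves (9).

*Step 2: for every $\eta>0$ there is $K_1=K_1(p,\nu,\eta)$ such that, if $K\ge K_1$ and $Kx\le2$, then $\mathbb P[\|S_I\|>\lambda]\le\eta$.*

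Let $M$ be a large power of $2^\nu$, put $B=M/2^\nu$, and suppose $K\ge2M$. Then $x\le1/M$, which forces $\lambda>1$. Also,

$$1/|I|\le|I|\psi(|I|)\le x\le1/M.$$

We can therefore divide $I$ into $M$ blocks of equal side $m$. By (4),

$$a(m)\le M|I|\psi(|I|)\le2M/K.$$

Sort these blocks into $2^\nu$ classes by the parities of their indices. Fix one class and order its $B$ blocks by first coordinate. Let $T_1,\dots,T_B$ be their sums divided by $\lambda$, and put $V_b=T_b\mathbb I\{\|T_b\|\le1\}$. By (3), Lemma 2 applies to the $V_b$ with $\delta=2M/K$.

For $0<s\le1$, inequality (9) applied to the smaller blocks gives $\mathbb P[\|T_b\|>s]\le5C_0M^{-2}s^{-4}$. We integrate this against $ps^{p-1}\,ds$, which is possible since $p\ge6$, and we apply Lemma 1 to each coordinate. This gives, for every $j$,

$$\sum_b\mathbb P[\|T_b\|>1]\le\frac CB,\qquad\sum_b\mathbb E\|V_b\|^p\le\frac CB,\qquad\sum_b\mathbb E\min\{T_{bj}^2,|T_{bj}|\}\le\frac CB.\tag{10}$$

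Take $B$ so large that these bounds are at most $1$. Since $T_{bj}$ is centered and $|y|\le1+\min\{y^2,|y|\}$,

$$\sum_b|\mathbb EV_{bj}|\le\sum_b\mathbb E\big[|T_{bj}|\,\mathbb I\{\|T_b\|>1\}\big]\le C/B.$$

Next, split according to whether $|T_{bj}|\le1$. Hölder's inequality and the bound $\sum_b\mathbb P[|T_{bj}|>1]\le1$ give

$$\sum_b\mathbb EV_{bj}^2\le C/B+\Big(\sum_b\mathbb E|V_{bj}|^p\Big)^{2/p}.$$

For independent real variables $\xi_b$, Rosenthal's inequality [18] gives

$$\mathbb E\Big|\sum_b\xi_b\Big|^p\le C_p\Big\{\Big|\sum_b\mathbb E\xi_b\Big|^p+\Big(\sum_b\mathbb E\xi_b^2\Big)^{p/2}+\sum_b\mathbb E|\xi_b|^p\Big\}.$$

Apply this to each coordinate of the $V_b'$ and sum with the weights $w_j$. The preceding bounds yield $\mathbb E\|\sum_bV_b'\|^p\le C/B$. By Lemma 2, Markov's inequality, and (10),

$$\mathbb P\Big[\Big\|\sum_bT_b\Big\|>2^{-\nu}\Big]\le\frac CB+CB^p\Big(\frac MK\Big)^{2/p}.$$

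Choose first $M$, and then $K_1$, to make this at most $2^{-\nu}\eta$. A union bound over the classes completes the step.

*Step 3.* Take $\eta=1/(8C_0)$ and suppose $K\ge\max\{4C_0,K_1\}$. There are three cases.

- If $Kx\le2\eta$, then (9) bounds the probability by $Kx/4+Kx/4$.
- If $2\eta<Kx\le2$, then Step 2 bounds it by $\eta<Kx/2$.
- If $Kx>2$, then it is at most $1<Kx/2$.

Hence (8) holds with $K/2$, which contradicts minimality. Thus $K<\max\{4C_0,K_1\}$. $\square$

**Lemma 3.** *Let $(U_i)$ be $a$-mixing, and let $\mathcal F$ be a class of Borel functions bounded by $b$. Suppose that, for every $\delta\in(0,1]$, it has a $b\delta$-net in the supremum norm with at most $(L/\delta)^D$ elements, where $L\ge1$ and $D$ is a positive integer. Then, for all $\epsilon>0$,*

$$\mathbb P\Big[\sup_{f\in\mathcal F}|(P_n-P)f|>b\epsilon\Big]\le C(D,L,\nu)\,n\psi(n\epsilon).$$

*Proof.* Take $b=1$ and $p=4D+2$. Let $\pi_0f=0$, and for $l\ge1$ let $\pi_lf$ approximate $f$ in a $2^{-l}$-net. The links $e=\pi_lf-\pi_{l-1}f$ are bounded by $3\cdot2^{-l}$, and there are $N_l\le(L2^l)^{2D}$ of them.

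Let $J$ be the set of pairs $(l,e)$, with weights $2^{-l}/N_l$, and put $X_{i,(l,e)}=2^l(e(U_i)-Pe)/6$. Coordinate $(l,e)$ of $S_\Lambda$ is bounded in absolute value by

$$(2^lN_l)^{1/p}\|S_\Lambda\|_p\le L^{1/2}2^{l/2}\|S_\Lambda\|_p.$$

Summing along the chain gives $n\sup_f|(P_n-P)f|\le15L^{1/2}\|S_\Lambda\|_p$. Now apply Proposition 4 and (4). $\square$

## Proof of Proposition 1

*Localization.* Translate and rescale so that the chosen ball is the unit ball $\mathbb B$. Let $\Gamma_0$ be the set of $\gamma$ with at least one center of norm at most $4$.

Consider any $Q$ with $Q(\mathbb B)\ge1-3\kappa/4$. This mass is at least $h$, so $W_Q^*\le h$. If $\gamma\notin\Gamma_0$, then $\rho_\gamma>9$ on $\mathbb B$. Any $\tau$ in (1) retains mass at least $h/4$ in $\mathbb B$, so $W_Q(\gamma)\ge9h/4$. If $\gamma\in\Gamma_0$, then $\rho_\gamma\le25$ on $\mathbb B$, so the minimum in (2) is attained in $[0,25]$.

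Apply these facts to $P$ and $P_n$. On the event $\{P_n(\mathbb B)\ge1-3\kappa/4\}$, they give

$$\mathcal E_P(\tilde\gamma_n)\le2\Delta_n,\qquad\Delta_n=\sup_{\gamma\in\mathbb R^{kd},\ 0\le t\le25}|(P_n-P)g_{(\gamma,t)}|.\tag{11}$$

By Lemma 3 for a single function and by (4), this event fails with probability at most $Cn\psi(n)\le Cn\psi(n\epsilon)$.

*Unbounded centers.* Join two centers if they are within distance $10$. For $t\le25$, different connected components give functions that are positive on disjoint sets. Hence $g_{(\gamma,t)}$ is a sum of at most $k$ functions $g_\theta(\cdot-z)$, with $z\in\mathbb Z^d$ and

$$\theta\in\Theta=\{(\gamma,t):\max_j|\mu_j|\le10k+d,\ 0\le t\le25\}.$$

Here centers are repeated when a component has fewer than $k$. It follows that $\Delta_n\le k\Delta_n'$, where

$$\Delta_n'=\sup_{z\in\mathbb Z^d}\sup_{\theta\in\Theta}|(P_n-P)g_\theta(\cdot-z)|.$$

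For signs $\sigma=(\sigma_z)_{z\in\mathbb Z^d}$, put $f_\theta^\sigma=\sum_z\sigma_zg_\theta(\cdot-z)$. At each point, at most $C(k,d)$ values of $z$ contribute for any $\theta\in\Theta$. Also, $\theta\mapsto g_\theta(u)$ is Lipschitz on $\Theta$, uniformly in $u$. Thus Lemma 3 applies to $\{f_\theta^\sigma:\theta\in\Theta\}$, with $D=kd+1$ and constants that do not depend on $\sigma$.

Fix data for which $\Delta_n'>y$, and a pair $(z,\theta)$ that witnesses this. Whatever the other signs are, one of the two values of $\sigma_z$ gives $|(P_n-P)f_\theta^\sigma|>y$. Averaging over independent uniform signs therefore yields

$$\mathbb P[\Delta_n'>y]\le2\sup_\sigma\mathbb P\Big[\sup_{\theta\in\Theta}|(P_n-P)f_\theta^\sigma|>y\Big]\le Cn\psi(ny).$$

Together with (11) and (4), this proves (6). The bound $C/u$ follows from (4) and $n\psi(n\epsilon_n)=1$.

*Ergodic fields.* By the ergodic theorem, almost surely $P_n\to P$ weakly and $P_n(\mathbb B)\to P(\mathbb B)$. The functions in (11) are bounded by $25$ and are $10$-Lipschitz in $u$. Since the bounded Lipschitz distance metrizes weak convergence, $\Delta_n\to0$ almost surely.

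*Convergence of the centers.* A sequence with $\mathcal E_P(\gamma_m)\to0$ eventually lies in $\Gamma_0$. Along a subsequence, each center converges or diverges to infinity, and at least one converges. Form $\gamma'$ from the limits, replacing each divergent center by a duplicate of a finite limit. Dominated convergence gives $G_P(\gamma_m,t)\to G_P(\gamma',t)$ for each $t$, so $W_P(\gamma')\le W_P^*$ by (2). In particular, minimizers exist for every distribution.

A duplicate center can be moved anywhere without increasing the risk. Under uniqueness, therefore, no center diverges and $\gamma'$ is a relabeling of $\gamma_0$. Thus the optimum is well separated, which gives the last assertion. $\square$

## Proof of Proposition 2

We use Le Cam's two-point method [19], with a Poisson model that spreads the signal over all spatial scales.

*Two fields of signs.* Let $q=\lceil(n\epsilon_n)^{1/\nu}\rceil$, so that $q\le N$ and $n\epsilon_n\le q^\nu\le2^\nu n\epsilon_n$. With $c=2^{-\nu-1}$, put $p_l=c(a(l-1)-a(l))$ for $1\le l<q$ and $p_q=ca(q-1)$. Summation by parts gives

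$$\sum_lp_l=c,\qquad\sum_{l>m}p_l\le ca(m),\qquad\sum_ll^\nu p_l=cA(q^\nu).$$

Fix $b\in[0,1/2]$. Under hypothesis $\pm$, for each cube of side $l\le q$ and each sign $\sigma$, place an independent Poisson number of copies of the cube marked $\sigma$, with mean

$$\frac{p_l}{2l^\nu}\big(1\pm\sigma b(l/q)^\nu\big).$$

Let $Y_i$ be the mark of a uniformly chosen copy that covers $i$, or a fair sign if there is none. These choices are independent across sites.

The field $(Y_i)$ is stationary. The number of copies covering a site is Poisson with mean $c$, and their marks are independent with mean $\pm bA(q^\nu)/q^\nu$. Hence $\mathbb EY_i=\pm\beta$, where

$$\beta=(1-e^{-c})\,b\,A(q^\nu)/q^\nu.$$

By (5), $A(q^\nu)/q^\nu\ge2^{-\nu}\epsilon_n$. So $b$ can be chosen to give any $\beta\in[0,c_\nu\epsilon_n]$, where $c_\nu\in(0,1)$ depends only on $\nu$.

*Mixing.* Let $I$ be a cube of side at most $m$. A copy that meets both $I$ and a site at distance at least $m$ from $I$ has side $l>m$, and it has at most $(2l)^\nu$ possible positions. The event $E$ that such a copy exists therefore has probability at most $2^\nu\sum_{l>m}p_l\le a(m)/2$.

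Given the complement of $E$, the field on $I$ is independent of the field on the distant sites. Conditioning on whether $E$ occurs shows that their dependence coefficient is at most $\frac54\mathbb P(E)\le a(m)$. For $\nu=1$, the same argument applies to two half-lines at distance $m$.

*Total variation.* The Hellinger affinity of Poisson laws with means $x$ and $y$ is $\exp(-(\sqrt x-\sqrt y)^2/2)$. Thus the squared total variation distance between two products of Poisson laws is at most the sum of the terms $(\sqrt x-\sqrt y)^2$. At most $2^\nu n$ cubes of each side meet $\Lambda$, and $(\sqrt{1+v}-\sqrt{1-v})^2\le2v^2$. The two laws of $(Y_i)_{i\in\Lambda}$ therefore satisfy

$$\mathrm{TV}^2\le2^{\nu+1}nb^2q^{-2\nu}\sum_ll^\nu p_l=b^2n\psi(q^\nu)\le1/4.$$

*Two clustering problems.* We construct finitely supported distributions $P_\pm$ that differ only at two atoms $z_1$ and $z_{-1}$, with $P_\pm\{z_\sigma\}=\bar w(1\pm\sigma\beta)$. Independently at each site, let $U_i=z_{Y_i}$ with probability $2\bar w$. Otherwise, draw $U_i$ from the remaining atoms in proportion to their masses. This gives the marginals $P_\pm$ and preserves stationarity, the mixing bounds, and the total variation bound.

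Let $P_0=(P_++P_-)/2$. By (2), $W_Q(\gamma)$ is convex in $Q$. Hence, for every $\gamma$,

$$\mathcal E_{P_+}(\gamma)+\mathcal E_{P_-}(\gamma)\ge2W_{P_0}^*-W_{P_+}^*-W_{P_-}^*.\tag{12}$$

Suppose first that $k\ge2$ or $h\le1/2$. Take $\beta=c_\nu\epsilon_n$, $w=\min\{h/k,\alpha\}$, and $\bar w=w/(1+\beta)$. Let $k-1$ further atoms share the mass $h-w$ equally; when $k=1$, this mass is zero. The remaining mass is at least $\alpha-w\ge0$, and we divide it equally among $\lceil2/w\rceil$ more atoms. Place all atoms on a diameter of the unit ball, at mutual distances at least $2s$, where $s=s(k,\alpha)>0$.

Under either $P_\pm$, some $k$ atoms have total mass $h$, so $W_{P_\pm}^*=0$. Under $P_0$, any $k$ atoms have total mass at most $h-w+\bar w\le h-w\beta/2$. Each center is at distance less than $s$ from at most one atom, so $W_{P_0}^*\ge s^2w\beta/2$.

Suppose next that $k=1$ and $h>1/2$. Take only the two atoms, at distance one, with $\bar w=1/2$ and $\beta=\min\{c_\nu,2h-1\}\epsilon_n$. If the larger mass is $v\in[1/2,h]$, it is optimal to retain all of it, and the optimal risk is $v(h-v)/h$. Consequently, $W_{P_0}^*-W_{P_\pm}^*\ge\alpha\beta/2$.

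In both cases, the right side of (12) is at least $2c_0\epsilon_n$ for some $c_0(k,\alpha,\nu)>0$. The two events $\{\mathcal E_{P_\pm}(\hat\gamma)<c_0\epsilon_n\}$ are then disjoint. Since $\mathrm{TV}\le1/2$, their probabilities under the respective hypotheses sum to at most $3/2$. One of them therefore fails with probability at least $1/4$. $\square$

## Proof of Proposition 3

In this proof, constants may depend on $P$. Write $G_n=G_{P_n}$ and $\tilde v=\tilde\theta_n-\theta_0$.

*Approximate stationarity.* Let $\gamma_Q$ minimize $W_Q$, let $t_Q$ be a corresponding $h$-quantile, and put $\theta_Q=(\gamma_Q,t_Q)$. Freeze the optimal $\tau$ in (1) and the assignment of points to their nearest centers. This produces a quadratic function of $\gamma$ that dominates $W_Q$ and equals it at $\gamma_Q$, so it is minimized there. Its quadratic part is $\sum_jp_j|\mu_j|^2$ with $0\le p_j\le1$. Together with (2), this gives

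$$\mathcal E_Q(\gamma)\le|\gamma-\gamma_Q|^2,\qquad G_Q(\theta)\ge G_Q(\theta_Q)-|\theta-\theta_Q|^2.\tag{13}$$

In particular, $\nabla G_P(\theta_0)=0$. Now let $r>0$, $0<\eta\le1$, and $z\in\mathbb R^{kd+1}$, and suppose that

$$\sup_{|v|\le2r}\Big|G_n(\theta_0+v)-G_n(\theta_0)-z^Tv-\tfrac12v^THv\Big|\le\eta r^2.\tag{14}$$

If $|\tilde v|\le r$, apply (13) with $Q=P_n$ at $\theta=\tilde\theta_n+\sqrt\eta\,re$, for every unit vector $e$. Combined with (14), this gives

$$|z+H\tilde v|\le(3+\|H\|)\sqrt\eta\,r.\tag{15}$$

*Rate.* Proposition 1 gives $\tilde\gamma_n\to\gamma_0$ in probability. The convex functions $G_n(\tilde\gamma_n,\cdot)$ then converge pointwise in probability to $G_P(\gamma_0,\cdot)$, whose unique minimizer is $t_0$. Hence $\tilde v\to0$ in probability.

Fix $\eta$ with $(3+\|H\|)\|H^{-1}\|\sqrt\eta<1/2$. Choose $r_0\le1$ so that, for all $r\le r_0$, the Taylor remainder of $G_P$ on $\{|v|\le2r\}$ is at most $\eta r^2/2$. Lemma 3 applies to the class $\{g_{\theta_0+v}-g_{\theta_0}:|v|\le2r\}$ with $b=Cr$. For $\epsilon_n\le r\le r_0$, it shows that (14) with $z=0$ fails with probability at most $Cn\psi(nr)\le C\epsilon_n/r$.

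When (14) holds with $z=0$, inequality (15) excludes $r/2<|\tilde v|\le r$. For $M\ge1$, summing over the radii $r=2^{-j}r_0\ge M\epsilon_n$ gives

$$\mathbb P[M\epsilon_n<|\tilde v|\le r_0]\le C/M.$$

Thus $\tilde v=O_{\mathbb P}(\epsilon_n)$. The excess risk bound follows from (13) with $Q=P$.

*Limit distribution.* Now $\epsilon_n=O(n^{-1/2})$. By uniqueness, the centers of $\gamma_0$ are distinct. Thus $\dot g$ exists outside finitely many spheres and hyperplanes, and it is bounded. Put $Z_n=(P_n-P)\dot g$.

For fixed $v$, the functions $e_n=\sqrt n(g_{\theta_0+v/\sqrt n}-g_{\theta_0})-v^T\dot g$ are uniformly bounded and tend to zero $P$-almost everywhere. By dominated convergence,

$$\operatorname{var}\big(\sqrt n(P_n-P)e_n\big)\le\sum_{i\in\mathbb Z^\nu}\min\{Pe_n^2,\ Ca(|i|_\infty)\}\to0.$$

It follows that, in probability,

$$n\big[G_n(\theta_0+v/\sqrt n)-G_n(\theta_0)\big]-\sqrt nZ_n^Tv\to\tfrac12v^THv.$$

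The function $g_\theta(u)+|\gamma|^2$ is a maximum of convex functions of $\theta$, so the left side becomes convex on adding $|v|^2$. Random convex functions that converge pointwise in probability to a deterministic limit converge uniformly on compact sets in probability [20]. Therefore, for all $M$ and $\eta$, condition (14) with $z=Z_n$ and $r=M/\sqrt n$ holds with probability tending to one. Since $\sqrt n\,\tilde v$ is bounded in probability, (15) gives

$$\sqrt n\,\tilde v=-H^{-1}\sqrt nZ_n+o_{\mathbb P}(1).$$

Finally, we use Dedecker's central limit theorem [14]. Let $(X_i)$ be a stationary, ergodic, centered, square-integrable real field. Let $\mathcal F_m$ be generated by the variables at sites that precede $0$ lexicographically and lie at distance at least $m$ from it. If the sum of $\mathbb E|X_i\,\mathbb E(X_0\mid\mathcal F_{|i|_\infty})|$ over the sites $i$ preceding $0$ is finite, then $n^{-1/2}S_\Lambda$ converges in distribution to $\mathcal N(0,\sum_i\mathbb EX_0X_i)$.

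Our field is ergodic, because (3) and $a(m)\to0$ make distant translates of a cube asymptotically independent. For any linear combination of the coordinates of $\dot g-P\dot g$, the summands above are at most $Ca(|i|_\infty)$, and these are summable because $A(\infty)<\infty$. The Cramér–Wold device gives $\sqrt nZ_n\to\mathcal N(0,\Sigma)$ in distribution. $\square$

# References

[1] H. D. Nguyen, J. F. P. Ullmann, G. J. McLachlan, V. Voleti, W. Li, E. M. C. Hillman, D. C. Reutens, and A. L. Janke. Whole-volume clustering of time series data from zebrafish brain calcium images via mixture modeling. arXiv preprint, 2016; version of February 27, 2017.

[2] J. A. Cuesta-Albertos, A. Gordaliza, and C. Matrán. Trimmed $k$-means: an attempt to robustify quantizers. *Annals of Statistics*, 25, 1997.

[3] L. A. García-Escudero, A. Gordaliza, and C. Matrán. A central limit theorem for multivariate generalized trimmed $k$-means. *Annals of Statistics*, 27, 1999.

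[4] C. Brécheteau, A. Fischer, and C. Levrard. Robust Bregman clustering. *Annals of Statistics*, 49, 2021.

[5] P. Huang, Y. Li, and X. Wu. Near-tight robust coresets for clustering in Euclidean spaces. arXiv:2611.34063.

[6] P. L. Bartlett, T. Linder, and G. Lugosi. The minimax distortion redundancy in empirical quantizer design. *IEEE Transactions on Information Theory*, 44, 1998.

[7] Optimal rates for learning $k$-means. arXiv:2612.45100.

[8] D. W. K. Andrews and D. Pollard. An introduction to functional central limit theorems for dependent stochastic processes. *International Statistical Review*, 62, 1994.

[9] F. A. Scholze and A. Steland. On the weak convergence of the function-indexed sequential empirical process and its smoothed analogue under nonstationarity. arXiv:2412.01635.

[10] N. Deb and D. Mukherjee. Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

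[11] The empirical process of strongly mixing data. arXiv:2612.26461.

[12] R. T. Rockafellar and S. Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2, 2000.

[13] E. Rio. *Asymptotic Theory of Weakly Dependent Random Processes*. Springer, 2017.

[14] J. Dedecker. A central limit theorem for stationary random fields. *Probability Theory and Related Fields*, 110, 1998.

[15] H. Dehling and W. Philipp. Almost sure invariance principles for weakly dependent vector-valued random variables. *Annals of Probability*, 10, 1982.

[16] R. C. Bradley and W. Bryc. Multilinear forms and measures of dependence between random variables. *Journal of Multivariate Analysis*, 16, 1985.

[17] J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Mathematica*, 52, 1974.

[18] H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8, 1970.

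[19] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[20] D. Pollard. Asymptotics for least absolute deviation regression estimators. *Econometric Theory*, 7, 1991.
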